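\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\cA}{\mathcal{A}}

\title{When does spatial clustering help?\\ Exact detection thresholds for the divide-merge Markov tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The divide-merge Markov tree of Soriano and Ma rests on the premise that two-sample differences cluster on a partition tree, and that modelling the clusters increases power. We determine when this is true and how large the gain is. Suppose clusters start at level $k$ with probability of order $2^{-ak}$, spread from parent to child with probability $\beta$, and shift each local $z$-score by a bounded amount. The detection boundary is $a=\max\{1/2,1/\kappa\}$, where $\kappa$ is the critical moment of the Bayes factor of one cluster. One distribution-free test attains it without knowing the parameters or the partition. For a known partition we find the equation that determines $\kappa$. For $\beta<1/\sqrt2$ it shows that clustering moves the boundary if and only if $4\beta^2(1-\beta^2)(1+\chi^2)>1$, where $\chi^2$ is the divergence at one node. For $\beta<1/2$ we prove a Kakutani-type dichotomy that settles every decreasing sequence of starting probabilities, and we find the threshold for locating a difference. For $1/2<\beta<1/\sqrt2$ the boundary jumps at a critical signal strength, which we obtain in closed form on an interval of $\beta$.
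\end{abstract}

\section{Introduction}

Multi-resolution methods compare two samples by splitting the sample space recursively and asking at each split whether the two distributions share their mass in the same way (Ma and Wong, 2011; Holmes et al., 2015). Soriano and Ma (2014, 2017) observed that the splits at which the distributions differ tend to be adjacent. Their divide-merge Markov tree (DMMT) models this with a hidden Markov tree (Crouse et al., 1998) on a random partition, and it gains considerable power in simulations. The theory of this model and its successors (Awaya and Ma, 2024) concerns consistency at fixed distributions. Methods that ignore clustering are consistent too, so these results cannot say whether the Markov dependence is of any use.

The natural setting for that question is one in which differences are rare and too weak to be seen one at a time. Suppose $N^{1-a}$ signals are scattered independently among $N$ Gaussian $z$-scores. Bounded signals are then detectable for $a<1/2$, while for $a>1/2$ they must grow like $\sqrt{\log N}$ (Ingster, 1997; Donoho and Jin, 2004). Boundaries are also known for blocks of prescribed length (Hall and Jin, 2010; Kou and Walther, 2022) and for one path in a tree (Arias-Castro et al., 2008). For irregular connected clusters in lattices, the bounds of Arias-Castro et al.\ (2011) and Arias-Castro and Grimmett (2013) leave gaps in general. Sun and Cai (2009) and Chi (2011) study multiple testing under hidden Markov chains. None of this covers a Markov tree, where the clusters have random size and exponentially many overlapping shapes.

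In this work we find the exact detection boundary for local DMMT alternatives. It is $a=\max\{1/2,1/\kappa\}$, where $\kappa$ is the order at which the null moments of the Bayes factor of a single cluster blow up. This holds in every fixed dimension, with the random partition unobserved. When $\kappa<2$, about $N^{1-1/\kappa}\ll\sqrt N$ clusters are enough, even if their mean size and the signal at each node are bounded.

We then determine $\kappa$ for a known partition. The Bayes factor obeys a nonlinear recursion, and its fractional moments satisfy no closed system. They do satisfy a quadratic equation whose coefficients remain analytic beyond $\kappa$, and $\kappa$ is a zero of the discriminant. This gives an explicit answer to the question in the title. If $\beta<1/\sqrt2$ is the probability that a difference passes from a node to a given child, then using the tree improves the boundary exactly when
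\begin{equation}\label{eq:main}
4\beta^2(1-\beta^2)(1+\chi^2)>1 .
\end{equation}

The same equation has two further consequences. For $\beta<1/2$ the null and the alternative on the infinite tree are either equivalent or singular, according to the convergence of an explicit series. This is a hidden Markov tree version of the theorem of Kakutani (1948); for hidden renewal processes, compare Harris and Keane (1997) and Levin et al.\ (2001). For $\beta>1/2$ a single cluster can be infinite. We show that the second-moment bound is its exact detection threshold when $\beta$ is near $1/\sqrt2$, and is not when $\beta$ is near $1/2$.

Several ingredients have precedents. With clusters starting on one level only, the problem is an independent sparse mixture, and the form $\max\{1/2,1/\kappa\}$ is what the theory of Cai and Wu (2014) suggests for a likelihood ratio with a power tail. Our recursion is that of the hierarchical pinning model with site disorder (Lacoin, 2010). Closed recursions for integer moments in such models go back to Derrida et al.\ (1992). For bond disorder, Monthus and Garel (2008) derived heuristically a self-consistency condition like the first equation in \eqref{eq:kappa} below. Locating a tail index by analytic continuation is a known method for linear recursions (Alsmeyer et al., 2013), and quadratic generating-function equations govern the related problem of parking on trees (Aldous et al., 2023). The fact that uniform integrability forces a higher moment has an analogue for directed polymers (Junk, 2022).

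Section 2 sets out the model and the results, Section 3 evaluates the thresholds in examples, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

\section{Method}

\subsection{Notation and the local divide-merge alternative}

Let $\Omega=[0,1)^p$. Halving a rectangle $A$ in direction $j$ gives children $A^j_l$ and $A^j_r$. Let $\cA^k$ be the collection of sets obtainable from $\Omega$ by $k$ halvings, so that $|\cA^k|\le(k+1)^{p-1}2^k$.

Fix $\beta\in(0,1)$, numbers $\varepsilon_k\in[0,\beta]$, and a compactly supported distribution $G\neq\delta_0$ on $\mathbb R$. We observe $n$ points from each of $Q_1$ and $Q_2$. Under the alternative the pair is generated from the root downwards. At a node $A$ of level $k<K$:
\begin{enumerate}
\item The state is ``divide'' with probability $\beta$ if the parent divides, and with probability $\varepsilon_k$ if it does not. Otherwise the state is ``merge''. The root is treated as having a merged parent.
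\item A direction $J(A)$ is drawn uniformly from $\{1,\dots,p\}$.
\item An effect $\Theta(A)$ is drawn from $G$ if $A$ divides, and is $0$ if $A$ merges. The left child receives the fractions $\frac12\pm\Theta(A)\sqrt{2^k/(8n)}$ of $Q_1(A)$ and $Q_2(A)$ respectively.
\end{enumerate}
Both distributions are uniform within the nodes of level $K$. A \emph{seed} is a divide node with a merged parent, and its \emph{cluster} is the connected set of divide nodes that grows from it. Power is always averaged over this random construction.

The scaling makes $\Theta(A)$ the asymptotic mean of the two-sample $z$-score at $A$. For $A\in\cA^k$ let $e_{A,j}=2^{k/2}(1_{A^j_l}-1_{A^j_r})$, and put $f=\sum_A\Theta(A)e_{A,J(A)}$, summed over the realised tree. In the \emph{Gaussian model} we observe $f$ in white noise $W$, and hence
$$
X(A,j)=\langle f,e_{A,j}\rangle+W(e_{A,j}).
$$
We write $P_0$ and $E_0$ for the case $f=0$, and $P_1$ for the alternative. When $p=1$ the partition is known, and the $X(A)$ are independent $\mathcal N(\Theta(A),1)$ variables given the effects. Results for $p=1$ apply equally to any partition fixed in advance.

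\begin{mylemma}\label{lem:gauss}
Suppose $2^{(p+1)K}/n\to0$. There are randomised maps from the two samples to the variables $X(A,j)$ of levels below $K$, and from the Gaussian model to the two samples, that depend only on $(p,K,n)$. Each reproduces the target law up to $o(1)$ in total variation, uniformly over realisations of the tree and the effects. The first also produces the law $P_0$ up to $o(1)$, uniformly over all pairs $Q_1=Q_2$.
\end{mylemma}
\begin{proof} See Supplementary Material. \end{proof}

\subsection{The Bayes factor of a cluster}

The likelihood ratio at one node and its moments are
$$
\xi(x)=\int e^{yx-y^2/2}\,G(dy),\qquad M(\theta)=E\,\xi(Z)^\theta,\quad Z\sim\mathcal N(0,1).
$$
The divergence in \eqref{eq:main} is $\chi^2=M(2)-1$. The Bayes factor for one cluster rooted at $A$ and confined to $h$ levels satisfies $L_0(A)=1$ and
\begin{equation}\label{eq:rec}
L_{h+1}(A)=\frac1p\sum_{j=1}^p\xi(X(A,j))\prod_{i\in\{l,r\}}\big(1-\beta+\beta L_h(A^j_i)\big).
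\end{equation}
Its null distribution does not depend on $A$.

\begin{mydef}
The critical exponent is $\kappa_p=\sup\{\theta\ge1:\sup_hE_0L_h^\theta<\infty\}$. We write $\kappa=\kappa_1$.
\end{mydef}

For $p=1$, $L_h$ is a $P_0$-martingale with a limit $L$. Call the cluster \emph{hidden} if $E_0L=1$ and \emph{visible} otherwise. Thus it is hidden when the law of the data with one untruncated cluster is absolutely continuous with respect to $P_0$. Define
$$
w(\theta)=\beta^\theta M(\theta),\quad \psi(\theta)=E_0(1-\beta+\beta L)^\theta,\quad r(\theta)=E_0\big[(1-\beta+\beta L)^\theta-(\beta L)^\theta\big].
$$
Because of the cancellation, $r(\theta)$ needs only a moment of order $\theta-1$.

\begin{mytheorem}\label{thm:kappa}
\emph{(The critical exponent)} Let $p=1$.
\begin{enumerate}
\item If the cluster is visible, then $\beta>1/2$ and $\kappa=1$, and the law of the data given that the cluster is infinite is singular to $P_0$.
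\item If the cluster is hidden, then $\kappa<\infty$, $E_0L^\kappa<\infty$, and
\begin{equation}\label{eq:kappa}
2w(\kappa)\psi(\kappa)=1,\qquad 4w(\kappa)r(\kappa)=1 .
\end{equation}
For $\beta<1/2$, $\kappa$ is the smallest root of $4wr=1$ in $(1,\infty)$, and the root is simple. For $\beta>1/2$, $\kappa>\log2/\log(1/\beta)$.
\item $\kappa\ge2$ if and only if $\beta<1/\sqrt2$ and $4\beta^2(1-\beta^2)M(2)\le1$.
\end{enumerate}
\end{mytheorem}
\begin{proof} See Supplementary Material. \end{proof}

The information in a node that is a seed with probability $\varepsilon$ will be measured by
$$
H(\varepsilon)=E_0\frac{(\varepsilon L)^2}{1+\varepsilon L}.
$$

\begin{mylemma}\label{lem:H}
Let $p=1$ and $\beta<1/2$. There is $C\in(0,\infty)$ such that, as $\varepsilon\to0$, $H(\varepsilon)\sim C\varepsilon^2$ if $\kappa\ge2$, and $H(\varepsilon)\sim C\varepsilon^\kappa(\log1/\varepsilon)^{-3/2}$ if $\kappa<2$.
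\end{mylemma}
\begin{proof} See Supplementary Material. \end{proof}

For an unknown partition we have the following bounds.

\begin{myprop}\label{prop:p}
For every $p$, $\kappa\le\kappa_p<\infty$. If $\theta>1$ and $4p^{1-\theta}\{\beta(1-\beta)\}^\theta M(\theta)>1$, then $\kappa_p<\theta$.
\end{myprop}
\begin{proof} See Supplementary Material. \end{proof}

\subsection{Two-sample testing}

Fix $\gamma\in(0,\beta]$ and $a>0$, let $k_0=k_0(K)\le K/2$, and consider
\begin{equation}\label{eq:regime}
\varepsilon_k=\gamma2^{-ak}\,1(k\ge k_0),\qquad K\to\infty,\qquad 2^{(p+1)K}/n\to0 .
\end{equation}
The \emph{risk} of a test is its type I error at the uniform null plus its type II error. In the Gaussian model with $p=1$, call a test \emph{unstructured} if it is invariant under permutations of the $X(A)$ within each level. Examples are higher criticism, Bonferroni tests, and Bayes factors for priors under which the nodes are independent with level-dependent hyperparameters.

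\begin{mytheorem}\label{thm:boundary}
\emph{(The detection boundary)} Assume \eqref{eq:regime}, and let $a^*=\max\{1/2,1/\kappa_p\}$.
\begin{enumerate}
\item There is a two-sample test, depending only on $(p,K,n)$, whose type I error tends to $0$ uniformly over all $Q_1=Q_2$, and whose power tends to $1$ for all $(\beta,G,\gamma,a)$ with $a<a^*$.
\item If $a>a^*$, the smallest risk of any test is bounded away from $0$, and it tends to $1$ if $k_0\to\infty$.
\item If $p=1$ and $\beta<1/\sqrt2$, the conclusion of part 2 holds for unstructured tests as soon as $a>1/2$.
\end{enumerate}
\end{mytheorem}
\begin{proof} See Supplementary Material. \end{proof}

The test based on the correctly specified Bayes factor minimises the risk, so it also attains $a^*$. Theorems \ref{thm:kappa} and \ref{thm:boundary} together give criterion \eqref{eq:main} for $p=1$ and $\beta<1/\sqrt2$. When it holds, the whole interval $1/2<a<1/\kappa$ is detectable, but not by any unstructured test. When it fails, a chi-square test already reaches the boundary.

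For $\beta<1/2$ we can say exactly what happens on the boundary, and for seed probabilities that are not geometric.

\begin{mytheorem}\label{thm:kakutani}
\emph{(Equivalence or singularity)} Consider the Gaussian model with $p=1$, $K=\infty$ and $1/2>\beta\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$. Let
$$
S=\begin{cases}\sum_k2^k\varepsilon_k^2&\text{if }4\beta^2(1-\beta^2)M(2)\le1,\\[2pt]
\sum_k2^k\varepsilon_k^\kappa(\log1/\varepsilon_k)^{-3/2}&\text{otherwise.}\end{cases}
$$
Then $P_0$ and $P_1$ are mutually absolutely continuous if $S<\infty$, and mutually singular if $S=\infty$.
\end{mytheorem}
\begin{proof} See Supplementary Material. \end{proof}

Give both hypotheses positive prior probability and reveal the levels one by one. If $S=\infty$, the posterior probability of the true hypothesis tends to $1$ almost surely. If $S<\infty$, it tends to a limit strictly between $0$ and $1$. In particular, the point $a=a^*$ is detectable when $\kappa\ge2$ and is not when $\kappa<2$.

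\subsection{Locating the differential structure}

The second purpose of the DMMT is to say where the distributions differ. Let $\tau=\tau(K)$ be integers with $\tau/\log K\to\infty$ and $\tau/K\to0$. A \emph{locator} reports one set $\hat A\in\cA^{K-\tau}$, which is nearly of the finest resolution. It succeeds if $Q_1(\cdot|\hat A)\ne Q_2(\cdot|\hat A)$.

\begin{mytheorem}\label{thm:locate}
\emph{(The localisation boundary)} Assume \eqref{eq:regime}, $p=1$ and $\beta<1/2$. There is a locator, not depending on $(\beta,G,\gamma,a)$, whose success probability tends to $1$ whenever $a<1/\kappa$. If $a>1/\kappa$, the success probability of every locator tends to $0$.
\end{mytheorem}
\begin{proof} See Supplementary Material. \end{proof}

Under \eqref{eq:main}, detection and localisation therefore have the same boundary. When $\kappa>2$, a difference with $1/\kappa<a<1/2$ can be detected but not located.

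\subsection{Strong spatial clustering}

It remains to decide when a supercritical cluster is visible. Multiply the effects by a signal strength $\mu>0$. Then $M(2)=\sum_{i\ge0}\mu^{2i}(\int y^idG)^2/i!$ increases continuously from $1$ to $\infty$. For $\beta<1/\sqrt2$ let $\mu_2$ be the solution of $4\beta^2(1-\beta^2)M(2)=1$.

\begin{mytheorem}\label{thm:super}
\emph{(One infinite cluster)} Let $p=1$. If $\beta\ge1/\sqrt2$, the cluster is visible for every $\mu>0$. If $1/2<\beta<1/\sqrt2$, there is $\mu_c\in[\mu_2,\infty)$ such that the cluster is hidden if and only if $\mu\le\mu_c$. Moreover:
\begin{enumerate}
\item $\mu_c=\mu_2$ provided that, at $\mu=\mu_2$,
\begin{equation}\label{eq:third}
4\beta^3(1-\beta)^2(4+5\beta)M(3)\le1 .
\end{equation}
For each $G$ this holds for all $\beta$ sufficiently close to $1/\sqrt2$.
\item For each $G$, $\mu_c>\mu_2$ for all $\beta$ sufficiently close to $1/2$.
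\end{enumerate}
\end{mytheorem}
\begin{proof} See Supplementary Material. \end{proof}

By Theorem \ref{thm:kappa}, $a^*<\log_2(1/\beta)<1$ for $\mu\le\mu_c$, while $a^*=1$ for $\mu>\mu_c$. So the detection boundary is discontinuous in the signal strength. Under \eqref{eq:third} it jumps from $1/2$ to $1$.

\section{Numerical examples}

We evaluate the formulas for effects $\pm\mu$ with equal probabilities. Here $M(2)=\cosh\mu^2$ and $M(3)=(e^{3\mu^2}+3e^{-\mu^2})/4$.

\subsection{Example 1}
Take $p=1$ and the default $\beta=0.3$ of Soriano and Ma, for which a cluster has $2.5$ nodes on average. Criterion \eqref{eq:main} reads $\cosh\mu^2>1/0.3276$, with threshold $\mu\approx1.335$. Below this value clustering does not move the detection boundary. Above it, clustering reduces the number of differences needed by a power of the number of nodes.

\subsection{Example 2}
For an unknown partition we use $M(\theta)\ge2^{1-\theta}e^{\theta(\theta-1)\mu^2/2}$ in Proposition \ref{prop:p}, with $\theta=1/a$. Any $a<1$ is detectable once
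$$
\mu^2>2a\log(2p)+\frac{2a}{1-a}\log\frac1{4^a\beta(1-\beta)} .
$$
The right side does not involve $n$ or $K$. For $p=7$, $\beta=0.3$ and $a=0.6$, the value $\mu=2.32$ suffices.

\subsection{Example 3}
At $\mu=\mu_2$, the left side of \eqref{eq:third} is about $0.9967$ for $\beta=0.67$. Both $\beta^3(1-\beta)^2(4+5\beta)$ and $\mu_2$ decrease on $[0.67,1/\sqrt2)$. On this whole interval, therefore, an infinite cluster can be detected without error if and only if $4\beta^2(1-\beta^2)\cosh\mu^2>1$. At $\beta=0.67$ the threshold is $\mu_c\approx0.381$.

\section{Conclusion}

Markov dependence on a partition tree can make rare differences of bounded strength detectable where every unstructured method fails. It does so only beyond a sharp threshold, and one exponent governs both testing and localisation.

The alternatives studied here keep the Markov states and the random partition of the DMMT. They replace its Beta assignments by local perturbations of a uniform distribution, and its random stopping by a fixed depth. The level of the test is valid for every common distribution, but its power is analysed only for these alternatives. The adaptive test is built for the proof, and we make no claim about its performance in small samples. The exponent $\kappa$ is in general given implicitly, since \eqref{eq:kappa} involves the law of $L$. We do not know an analogue of \eqref{eq:kappa} for $\kappa_p$ with $p\ge2$.

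\begin{thebibliography}{99}\small
\bibitem{} Aldous, D., Contat, A., Curien, N. and H\'enard, O. (2023). Parking on the infinite binary tree. \emph{Probab. Theory Related Fields} 187.
\bibitem{} Alsmeyer, G., Damek, E. and Mentemeier, S. (2013). Precise tail index of fixed points of the two-sided smoothing transform. arXiv:1206.3970.
\bibitem{} Arias-Castro, E., Cand\`es, E. and Durand, A. (2011). Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39.
\bibitem{} Arias-Castro, E., Cand\`es, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36.
\bibitem{} Arias-Castro, E. and Grimmett, G. (2013). Cluster detection in networks using percolation. \emph{Bernoulli} 19.
\bibitem{} Awaya, N. and Ma, L. (2024). Hidden Markov P\'olya trees for high-dimensional distributions. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem{} Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.} 17.
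\bibitem{} Cai, T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} 60.
\bibitem{} Chi, Z. (2011). Effects of statistical dependence on multiple testing under a hidden Markov model. \emph{Ann. Statist.} 39.
\bibitem{} Crouse, M., Nowak, R. and Baraniuk, R. (1998). Wavelet-based statistical signal processing using hidden Markov models. \emph{IEEE Trans. Signal Process.} 46.
\bibitem{} Derrida, B., Hakim, V. and Vannimenus, J. (1992). Effect of disorder on two-dimensional wetting. \emph{J. Statist. Phys.} 66.
\bibitem{} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\bibitem{} Erd\'elyi, A. (1956). \emph{Asymptotic Expansions}. Dover.
\bibitem{} Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38.
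\bibitem{} Harris, M. and Keane, M. (1997). Random coin tossing. \emph{Probab. Theory Related Fields} 109.
\bibitem{} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{} Holmes, C., Caron, F., Griffin, J. and Stephens, D. (2015). Two-sample Bayesian nonparametric hypothesis testing. \emph{Bayesian Anal.} 10.
\bibitem{} Ingster, Yu. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\bibitem{} Junk, S. (2022). New characterization of the weak disorder phase of directed polymers in bounded random environments. \emph{Comm. Math. Phys.} 389.
\bibitem{} Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49.
\bibitem{} Kou, J. and Walther, G. (2022). Large-scale inference with block structure. \emph{Ann. Statist.} 50.
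\bibitem{} Lacoin, H. (2010). Hierarchical pinning model with site disorder: disorder is marginally relevant. \emph{Probab. Theory Related Fields} 148.
\bibitem{} Levin, D., Pemantle, R. and Peres, Y. (2001). A phase transition in random coin tossing. \emph{Ann. Probab.} 29.
\bibitem{} Ma, L. and Wong, W. H. (2011). Coupling optional P\'olya trees and the two sample problem. \emph{J. Amer. Statist. Assoc.} 106.
\bibitem{} Monthus, C. and Garel, T. (2008). Critical points of quadratic renormalizations of random variables and phase transitions of disordered polymer models on diamond lattices. \emph{Phys. Rev. E} 77.
\bibitem{} Soriano, J. and Ma, L. (2014). Multi-resolution two-sample comparison through the divide-merge Markov tree. arXiv:1404.3753.
\bibitem{} Soriano, J. and Ma, L. (2017). Probabilistic multi-resolution scanning for two-sample differences. \emph{J. R. Stat. Soc. B} 79.
\bibitem{} Sun, W. and Cai, T. (2009). Large-scale multiple testing under dependence. \emph{J. R. Stat. Soc. B} 71.
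\bibitem{} Widder, D. (1941). \emph{The Laplace Transform}. Princeton University Press.
\end{thebibliography}

\clearpage
\section*{Supplementary Material}
\subsection*{Proofs}

Constants $c,C>0$ may depend on the fixed parameters, but not on $k$, $K$ or $n$. We generate the states from independent uniform variables $U(A)$. A node of level $k$ is a \emph{source} if $U(A)\le\varepsilon_k$. It divides if it is a source, or if its parent divides and $U(A)\le\beta$. Since $\varepsilon_k\le\beta$, this gives the right law, and the set of divide nodes increases with each $\varepsilon_k$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gauss}}]
First let the sample sizes be independent Poisson variables with mean $n'=n\pm n^{2/3}$. Cut $\Omega$ into $2^{pK}$ equal cubes, and put $\lambda=n'2^{-pK}\to\infty$. In each cube let $N$ be the sum and $D$ the difference of the two counts. Under any null, $(D+N)/2$ is Binomial$(N,1/2)$ given $N$. Let $T$ be its randomised normal quantile transform. Under any null the $T$'s are then independent $\mathcal N(0,1)$ variables, independent of the $N$'s. The pair $(N,T)$ determines $D$, and Tusn\'ady's inequality (Bretagnolle and Massart, 1989) states that
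$$
|D-\sqrt N\,T|\le2+T^2/4 .
$$

Under the alternative, $\sum_A|\Theta(A)e_{A,J(A)}|\le C2^{K/2}$ pointwise. The two densities are
$$
\prod_A\big(1\pm\Theta(A)e_{A,J(A)}/\sqrt{2n}\big)=1\pm f/\sqrt{2n}+O(2^K/n).
$$
Replace them by $1\pm\delta$, where $\delta=f/\sqrt{2n'}$. The squared Hellinger distance between the resulting Poisson processes and the original ones is $O(4^K/n+2^Kn^{-2/3})=o(1)$.

On one cube $\delta$ is constant, and $\nu=\delta\sqrt{2\lambda}=2^{-pK/2}f$ is bounded. Relative to $\delta=0$, the log-likelihood ratio of $(N,T)$ is $\ell_1=\omega D+\frac N2\log(1-\delta^2)$, where $\omega=\operatorname{artanh}\delta$. That of Poisson$(2\lambda)\otimes\mathcal N(\nu,1)$ is $\ell_2=\nu T-\nu^2/2$. We have
$$
\ell_1-\ell_2=\omega(D-\sqrt NT)+(\omega\sqrt N-\nu)T+\big\{\tfrac N2\log(1-\delta^2)+\lambda\delta^2\big\}.
$$
Each term has null $L^4$ norm at most $C|\delta|$, since $\|N-2\lambda\|_4\le C\sqrt\lambda$ and $|\delta|\sqrt\lambda\le C$. Also $Ee^{2\ell_1}=Ee^{2\ell_2}=e^{\nu^2}$ under the null. By Cauchy--Schwarz,
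$$
E(e^{\ell_1/2}-e^{\ell_2/2})^2\le E\big[(\ell_1-\ell_2)^2(e^{\ell_1}+e^{\ell_2})\big]\le C\delta^2 .
$$
The sum over cubes is $O(2^{(p+1)K}/n)=o(1)$.

Independent $\mathcal N(\nu,1)$ variables are exactly the normalised cube integrals in the Gaussian model, and the $X(A,j)$ are linear functions of them. For the first map, take Poisson subsamples with $n'=n-n^{2/3}$ and compute the $T$'s. For the second, take $n'=n+n^{2/3}$, simulate the $N$'s, recover the counts, place the points uniformly in their cubes, and keep $n$ random points from each sample. In both cases there are enough points with probability tending to $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:kappa}}]
Passing to the limit in \eqref{eq:rec} gives
\begin{equation}\label{eq:fix}
L=\xi\,(1-\beta+\beta L')(1-\beta+\beta L''),
\end{equation}
where the factors are independent under $P_0$ and $L',L''$ are copies of $L$.

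\emph{Part 1.} The number $y=1-\beta+\beta E_0L\le1$ solves $y=1-\beta+\beta y^2$, so $y=1$ or $y=(1-\beta)/\beta$. In the visible case, therefore, $\beta>1/2$ and $E_0L=\{(1-\beta)/\beta\}^2$. This is the probability that the cluster is finite. Now $E_0L$ is the mass of the absolutely continuous part of the law of the data, and finite clusters give absolutely continuous laws. So infinite clusters give a singular law. The martingale is not uniformly integrable, whence $\kappa=1$.

\emph{Part 2.} Now $L_h$ is a conditional expectation of $L$, so $\kappa$ is the abscissa of convergence of $\psi$. Write
$$
r(\theta)=\theta\,E_0\int_{\beta L}^{\beta L+1-\beta}x^{\theta-1}dx .
$$
This shows that $r$ is analytic on $0<\Re\theta<\kappa+1$ and is $O(|\theta|)$ on closed substrips. The function $w$ is analytic for $\Re\theta>0$. By \eqref{eq:fix}, $E_0L^\theta=M\psi^2$. Hence, for $0<\Re\theta<\kappa$,
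\begin{equation}\label{eq:quad}
\psi=w\psi^2+r,\qquad\text{and so}\qquad(1-u)^2=\Delta,\quad\text{where }u=2w\psi,\ \Delta=1-4wr .
\end{equation}

For real $\theta\in[1,\kappa)$ we have $r>0$ and $\psi\ge1$, so
\begin{equation}\label{eq:apriori}
1\le\psi(\theta)<1/w(\theta).
\end{equation}
Since $\xi$ is unbounded, $M(\theta)^{1/\theta}\to\infty$, and thus $\kappa<\infty$. Also $\psi(\kappa)<\infty$: this follows from Fatou's lemma if $\kappa>1$, and is trivial if $\kappa=1$. Therefore $\psi$ is continuous up to the line $\Re\theta=\kappa$, and \eqref{eq:quad} holds there.

We use Landau's theorem: the Laplace transform of a positive measure has no analytic continuation to a neighbourhood of its abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). If $u(\kappa)\ne1$, the implicit function theorem applied to $z=wz^2+r$ at $(\kappa,\psi(\kappa))$ would give such a continuation of $\psi$. Hence $u(\kappa)=1$ and $\Delta(\kappa)=0$, which is \eqref{eq:kappa}.

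Since $u(1)=2\beta$, we get $\kappa>1$ whenever $\beta\neq1/2$. For $\beta>1/2$ the stated bound follows from $1=u(\kappa)>2\beta^\kappa$.

The function $u$ is strictly log-convex on $[1,\kappa]$, because $\psi$ is log-convex and $\xi$ is not constant. For $\beta<1/2$, convexity gives
$$
1-u(\theta)\ge(1-2\beta)\frac{\kappa-\theta}{\kappa-1},\qquad1\le\theta\le\kappa .
$$
So $\Delta>0$ on $[1,\kappa)$, and its zero at $\kappa$ has order one or two. If the order were two, $1-u=\sqrt\Delta$ would continue analytically through $\kappa$, again contradicting Landau's theorem.

\emph{Part 3.} By parts 1 and 2, $\kappa\ge2$ if and only if $x_h=E_0(1-\beta+\beta L_h)^2$ is bounded. We have $x_0=1$ and $x_{h+1}=\beta^2M(2)x_h^2+1-\beta^2$. This sequence is bounded if and only if the polynomial $\beta^2M(2)x^2-x+1-\beta^2$ has a root in $[1,\infty)$. The polynomial is positive at $1$, so the condition is
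$$
4\beta^2(1-\beta^2)M(2)\le1\quad\text{and}\quad2\beta^2M(2)<1 .
$$
The second inequality forces $\beta^2<1/2$. When $\beta^2<1/2$ it follows from the first.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:H}}]
If $\kappa\ge2$, then $E_0L^2<\infty$ and dominated convergence applies. Suppose $1<\kappa<2$. Put $\phi(\theta)=E_0L^\theta=\beta^{-\theta}(\psi-r)$ and $\ell=\log(1/\varepsilon)$. For $1<\Re\theta<2$,
$$
\int_0^\infty x^{-\theta-1}\frac{x^2}{1+x}\,dx=\frac{\pi}{\sin\pi(\theta-1)} .
$$
Since $\phi(\kappa)<\infty$, Mellin inversion and Fubini's theorem give
\begin{equation}\label{eq:mellin}
H(\varepsilon)=\frac{\varepsilon^\kappa}2\int_{\mathbb R}e^{-it\ell}\,\frac{\phi(\kappa+it)}{\sin\pi(\kappa-1+it)}\,dt .
\end{equation}
Split the integral with a smooth cutoff supported near $t=0$.

\emph{Away from zero.} The variable $\log\xi(Z)$ has a density, because $\log\xi$ is real analytic and not constant. With the Riemann--Lebesgue lemma this shows that
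$$
|u(\kappa+it)|\le|M(\kappa+it)|/M(\kappa)\le1-c
$$
outside any given neighbourhood of $0$. By the implicit function theorem $\psi$ is smooth on this part of the line, and $\psi'=(w'\psi^2+r')/(1-u)$. The derivatives of $w$ are bounded on the line, and those of $r$ are $O(1+|t|)$ by Cauchy's estimate. So $\phi,\phi',\phi''$ grow at most polynomially, while the reciprocal of the sine and its derivatives decay exponentially. Two integrations by parts show that this part of the integral is $O(\ell^{-2})$.

\emph{Near zero.} The zero of $\Delta$ is simple, so $1-u=(\kappa-\theta)^{1/2}g(\theta)$ near $\kappa$ in $\Re\theta\le\kappa$, with $g$ analytic and $g(\kappa)>0$. Thus $\phi=g_1-(\kappa-\theta)^{1/2}g_2$, with $g_1,g_2$ analytic and $g_2(\kappa)>0$. The term $g_1$ contributes $O(\ell^{-2})$. For smooth compactly supported $\zeta$, the standard endpoint expansion (Erd\'elyi, 1956, Section 2.8), applied on each half-line, gives
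$$
\int e^{-it\ell}(-it)^{1/2}\zeta(t)\,dt=-\sqrt\pi\,\zeta(0)\,\ell^{-3/2}+O(\ell^{-5/2}).
$$
The claim follows, with $C=\sqrt\pi g_2(\kappa)/\{2\sin\pi(\kappa-1)\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:p}}]
$L_h$ is an average over partitions of variables that have the law of $L_h$ for $p=1$. Jensen's inequality gives $\kappa_p\ge\kappa$.

Let $\phi_h=E_0L_h^\theta$. For each $j$ the three factors in \eqref{eq:rec} are independent. Superadditivity of $x^\theta$ and the inequality $(x+y)^2\ge4xy$ give
$$
\phi_{h+1}\ge p^{1-\theta}M(\theta)\{(1-\beta)^\theta+\beta^\theta\phi_h\}^2\ge4p^{1-\theta}\{\beta(1-\beta)\}^\theta M(\theta)\,\phi_h .
$$
If the multiplier exceeds $1$ at $\theta$, it also does so at a slightly smaller value, so $\kappa_p<\theta$. It exceeds $1$ for large $\theta$ because $M(\theta)^{1/\theta}\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:boundary}}]
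By Lemma \ref{lem:gauss} we may work in the Gaussian model. The test in part 1 rejects when either of the following two tests does.

\emph{A test for $a<1/2$.} Project the data on the span of $\{e_{A,j}:A\in\cA^{K-1},\,j\le p\}$, whose dimension is $d\le pK^{p-1}2^K$. Reject if the squared norm exceeds $d+K\sqrt d$. The type I error is at most $2/K^2$. Given the effects, the statistic has mean $d+\rho$ and variance $2d+4\rho$, where $\rho\ge\sum\Theta(A)^2$ with the sum over the realised level $K-1$. Counting only sources, $\rho\ge c2^{(1-a)K}$ with probability tending to $1$. For $a<1/2$ this is much larger than $K\sqrt d$, and Chebyshev's inequality shows that the power tends to $1$.

\emph{A test for $a<1/\kappa_p$.} Let $X_h(A)$ be the vector of all $X(B,j)$ with $B$ obtained from $A$ by fewer than $h$ halvings. Its null law does not depend on $A$. For a Borel set $F$ write
$$
q(F)=P_0(X_h\in F),\qquad q_1(F)=E_0[L_h1(X_h\in F)].
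$$
Enumerate all pairs $(h_i,F_i)$ in which $F_i$ is a finite union of rational boxes and $0<q(F_i)<1$. Let $t=\lceil2\log_2K\rceil$, and let $b_i$ be the least integer with $q(F_i)^{b_i}\le2^{-K}K^{-p-1}$.

Use those $i\le K$ for which $b_i\le2^t$ and $h_i+t\le K/2$. For each $A\in\cA^{K-h_i-t}$, cut $A$ into $2^t$ equal slices in direction $1$. \emph{Flag} $A$ if $X_{h_i}(B)\in F_i$ for each of the first $b_i$ slices $B$. Reject if any set is flagged. Disjoint slices are independent under $P_0$, so the type I error is at most
\begin{equation}\label{eq:union}
K\cdot K^{p-1}2^K\cdot2^{-K}K^{-p-1}=1/K .
\end{equation}

For the power, choose $\theta$ with $\kappa_p<\theta<1/a$, and put $c_0=(\beta/p)^2/2$. We claim that some $h$ and $F$ satisfy
\begin{equation}\label{eq:block}
c_0\,q_1(F)>q(F)^{1-1/\theta}.
\end{equation}
If not, take $F=\{L_h>x\}$, for which $q_1(F)\ge xq(F)$. This gives $P_0(L_h>x)\le(c_0x)^{-\theta}$ for all $h$ and $x$, and so $\kappa_p\ge\theta$, a contradiction. Inequality \eqref{eq:block} is strict and forces $0<q(F)<1$. By approximation it holds for an enumerated pair, which we now fix. Its number $b=b_i$ is $O(K)$, so the test uses it for all large $K$.

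Let $k=K-h-t$, and condition on the states and directions above level $k$. The $2^k$ realised nodes of level $k$ are then flagged by this pair independently. Indeed, the statistics inside a node are unaffected by effects outside it or at its ancestors.

Such a node $A$ divides with probability at least $\varepsilon_k$. The paths from $A$ to its first $b$ slices contain at most $2b+t$ further nodes and at most $2b+t$ cuts. So with conditional probability at least $(\beta/p)^{2b+t}$, all those cuts are in direction $1$ and all those nodes divide. Given this, the $b$ slices are independent. A slice has a source strictly below it with probability at most $2^h\varepsilon_k$, so it satisfies $X_h\in F$ with probability at least $q_1(F)-2^h\varepsilon_k\ge q_1(F)/2$. Hence $A$ is flagged with probability at least
$$
\varepsilon_k(\beta/p)^t\{c_0q_1(F)\}^b\ge\varepsilon_k(\beta/p)^tq(F)^{b(1-1/\theta)}\ge K^{-C}2^{-K(a+1-1/\theta)} .
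$$
Multiplied by $2^k$, this tends to infinity. So the power tends to $1$.

\emph{Part 2.} Choose $\theta\in[1,2]$ with $a\theta>1$ and $\sup_hE_0L_h^\theta<\infty$. Let $P^{(k)}$ be the law in which seeds are allowed only at levels less than $k$. Then $P^{(k_0)}=P_0$ and $P^{(K)}=P_1$.

To compare $P^{(k)}$ and $P^{(k+1)}$, condition on the partition down to level $k$, and on the full clusters of all earlier seeds, with their directions and effects. These have the same law in both models. After their contribution to $f$ is subtracted, the likelihood ratio is
$$
\prod_A\big\{1+\varepsilon_k(L_{K-k}(A)-1)\big\},
$$
where $A$ ranges over the level-$k$ nodes with a merged parent. Under $P^{(k)}$ the factors are independent and have their null laws. For $x\ge-1$,
$$
1+x/2-\sqrt{1+x}\le\tfrac12\min(x^2,|x|)\le\tfrac12|x|^\theta .
$$
So the Hellinger affinity is at least $1-C2^k\varepsilon_k^\theta$. Averaging over the conditioning and summing over $k$ gives
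\begin{equation}\label{eq:tv}
\|P_1-P_0\|_{\rm TV}\le C\sum_{k\ge k_0}(2^k\varepsilon_k^\theta)^{1/2}\le C2^{-ck_0}.
\end{equation}
This proves the claim when $k_0\to\infty$.

In general, fix $k_1$ with $C2^{-ck_1}\le1/2$. With probability at least some $c_1>0$ there is no seed above level $k_1$. Given this event, \eqref{eq:tv} applies with $\max(k_0,k_1)$ in place of $k_0$. So the total variation distance is at most $1-c_1/2$.

\emph{Part 3.} The power of an unstructured test is unchanged if each level is permuted uniformly at random. Condition on the numbers $s_k$ of divide nodes at each level. The likelihood ratio of the permuted data has second moment $\prod_kE\,M(2)^{O_k}$, where $O_k$ is the overlap of two independent uniform $s_k$-subsets of $2^k$ points. A hypergeometric variable is dominated in convex order by the corresponding binomial (Hoeffding, 1963, Theorem 4). So the product is at most $\exp(\chi^2\sum_ks_k^22^{-k})$, and the conditional total variation distance is at most $C\sum_ks_k2^{-k/2}$.

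Now $Es_k\le2^k\sum_{i\le k}\varepsilon_i\beta^{k-i}$. Since $\sqrt2\beta<1$ and $a>1/2$, the unconditional distance is at most $C\sum_i2^{i/2}\varepsilon_i\le C2^{-ck_0}$. We conclude as in part 2.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:kakutani}}]
By Theorem \ref{thm:kappa} and Lemma \ref{lem:H}, $S<\infty$ if and only if $\sum_k2^kH(\varepsilon_k)<\infty$. Jensen's inequality gives $H(\varepsilon)\ge\varepsilon^2/2$. Write $\varepsilon_A=\varepsilon_k$ for $A$ of level $k$, and $\xi_A=\xi(X(A))$.

\emph{Step 1: the case $\sum2^k\varepsilon_k^2=\infty$.} Sum $\varepsilon_A\{1(\xi_A>1)-P_0(\xi_A>1)\}$ over the first $K$ levels, and let $v=\sum_{k<K}2^k\varepsilon_k^2$. Under $P_0$ this statistic has mean $0$ and variance at most $v$. Under $P_1$, given the $U$'s, it has variance at most $v$ and mean at least $c\sum_A\varepsilon_A1(A\text{ is a source})$. The last sum has mean $v$ and variance at most $v$. Thresholding at $cv/2$ and letting $K\to\infty$ proves singularity. From now on assume $\sum2^k\varepsilon_k^2<\infty$.

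\emph{Step 2: a factorisation.} Fix a large $k_1$. In Steps 2 to 4, set $\varepsilon_k=0$ outside $k_1\le k<K$, still observe the infinite tree, and call the resulting law $P^K$. Clusters are finite, so $P^K$ has a density $\Lambda_K$ with respect to $P_0$. It is a mixture of finite products of the $\xi_A$, and so it is increasing in each of them.

Let $R(A)$ be the likelihood of the subtree of $A$ given that $A$ divides, divided by its likelihood given that $A$ merges. Then $R(A)=L(A)$ from level $K$ on, and
\begin{equation}\label{eq:R}
R(A)=\xi_A\prod_{B\text{ child of }A}\frac{1+\beta(R(B)-1)}{1+\varepsilon_B(R(B)-1)},\qquad
\Lambda_K=\prod_A\{1+\varepsilon_A(R(A)-1)\}.
\end{equation}
Write $L(A)=\sum_{\mathcal T}\Pr(\mathcal T)\prod_{B\in\mathcal T}\xi_B$, summed over finite clusters $\mathcal T$ rooted at $A$. For $A$ of level at least $k_1$, all denominators in \eqref{eq:R} below $A$ are at least $1-\varepsilon_A$. Induction from level $K$ upwards gives
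$$
R(A)\le\tilde L(A):=\sum_{\mathcal T}\Pr(\mathcal T)(1-\varepsilon_A)^{-2|\mathcal T|}\prod_{B\in\mathcal T}\xi_B .
$$
The size of a subcritical cluster has an exponential moment. So, if $k_1$ is large enough,
\begin{equation}\label{eq:tilde}
\tilde L(A)\ge L(A),\qquad E_0\{\tilde L(A)-L(A)\}\le C\varepsilon_A .
\end{equation}

\emph{Step 3: an entropy bound.} For $R=R(A)$ at level $k\ge k_1$, put
$$
g_k=E_0\frac{1-R}{1+\varepsilon_k(R-1)},\qquad v_k=E_0\frac{\varepsilon_k(R-1)^2}{1+\varepsilon_k(R-1)} .
$$
Then $g_K=0$ and $g_k=1-E_0R+v_k$. By \eqref{eq:R}, $E_0R=\{1-(\beta-\varepsilon_{k+1})g_{k+1}\}^2$. Hence
$$
g_k^+\le2\beta g_{k+1}^++v_k .
$$
The function $\varepsilon x^2/(1+\varepsilon x)$ is increasing and $1$-Lipschitz in $x\ge0$, and increasing in $\varepsilon$. So \eqref{eq:tilde} gives, for $k_1\le k<K$,
$$
v_k\le2E_0\frac{\varepsilon_kR^2}{1+\varepsilon_kR}+2\varepsilon_k\le C\frac{H(\varepsilon_k)}{\varepsilon_k},
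$$
and the right side is nonincreasing in $k$. As $2\beta<1$, we obtain $g_k\le CH(\varepsilon_k)/\varepsilon_k$. Using $-\log(1+x)\le-x/(1+x)$ in \eqref{eq:R},
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_0\|P^K)\le\sum_k2^k\varepsilon_kg_k\le C\sum_{k\ge k_1}2^kH(\varepsilon_k),
\end{equation}
with $C$ independent of $K$ and of large $k_1$.

\emph{Step 4: separation when $S=\infty$.} Here $\kappa<2$, and $I_K=\sum_{k_1\le k<K}2^kH(\varepsilon_k)\to\infty$. Let $\ell_A=\log\{1+\varepsilon_A(L(A)-1)\}$. Then
$$
\log\Lambda_K\le\sum_A\ell_A+2\sum_A\varepsilon_A\{\tilde L(A)-L(A)\}.
$$
The last sum is nonnegative and has bounded null mean, by \eqref{eq:tilde}. With $x=\varepsilon_A(L-1)$ we have $-E_0\ell_A=E_0\{x-\log(1+x)\}$. The integrand is nonnegative, and is at least $x^2/(2+2x)$ for $x\ge0$. Restricting to $L\ge2$ gives $-E_0\ell_A\ge\{H(\varepsilon_A)-4\varepsilon_A^2\}/8$. So
\begin{equation}\label{eq:mean}
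E_0\sum_A\ell_A\le C-I_K/8 .
\end{equation}

For the variance, define the increasing function
$$
V(\varepsilon)=E_0\big[(L-1)\log\{1+\varepsilon(L-1)\}\big]=\int_0^\varepsilon E_0\frac{(L-1)^2}{1+s(L-1)}\,ds .
$$
The integrand is at most $6H(s)/s^2$. So $V(\varepsilon)\le CH(\varepsilon)/\varepsilon$, by Lemma \ref{lem:H} and $\kappa>1$.

The terms for disjoint nodes are independent. Suppose $B$ lies $j\ge0$ levels below $A$. By \eqref{eq:fix}, $L(A)=Y+Y'L(B)$, where $Y,Y'\ge0$ are independent of the subtree of $B$ and $E_0Y'=\beta^j$. Thus $E_0\{\ell_A\mid L(B)\}$ is an increasing function of $L(B)$ with Lipschitz constant at most $2\varepsilon_A\beta^j$. Writing the covariance in terms of two independent copies of $L(B)$ gives
$$
\mathrm{Cov}_0(\ell_A,\ell_B)\le2\varepsilon_A\beta^j\,\mathrm{Cov}_0(L(B),\ell_B)\le2\varepsilon_A\beta^jV(\varepsilon_A)\le C\beta^jH(\varepsilon_A).
$$
There are $2^j$ such nodes $B$ and $2\beta<1$, so $\mathrm{Var}_0\sum_A\ell_A\le CI_K$. With \eqref{eq:mean}, this shows that $\Lambda_K\to0$ in $P_0$-probability. Therefore
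$$
P^K(\Lambda_K>1)-P_0(\Lambda_K>1)=1-E_0\min(\Lambda_K,1)\to1 .
$$

\emph{Step 5: singularity.} Restore the original $\varepsilon_k$. This enlarges the set of divide nodes. At a divide node the law of $\xi_A$ is the size-biased version of its null law, and is stochastically larger. Since $\Lambda_K$ is increasing, $P_1(\Lambda_K>1)\ge P^K(\Lambda_K>1)$. Hence $P_1\perp P_0$ when $S=\infty$.

\emph{Step 6: equivalence.} Let $S<\infty$, and put $\eta_k=\sum_{i>k}2^iH(\varepsilon_i)\downarrow0$. Let $P_{1,k}$ be $P_1$ conditioned on the event, of positive probability, that all nodes of level at most $k$ merge. On the first $K$ levels it agrees with $P^K$ for $k_1=k+1$. By \eqref{eq:KL}, data processing and the limit $K\to\infty$,
$$
\mathrm{KL}(P_0\|P_{1,k})\le C\eta_k
$$
for large $k$. In particular $P_0\ll P_{1,k}\ll P_1$.

For the converse, consider the law of the data in a level-$k$ subtree. Let $\sigma_k$ and $\sigma_k'$ be the masses of its part singular to the null, given that its root merges and divides respectively. Under $P_{1,k}$ the $2^k$ subtrees are independent with merged roots. Jensen's inequality therefore gives
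$$
\sigma_k\le-\log(1-\sigma_k)\le2^{-k}\mathrm{KL}(P_0\|P_{1,k})\le C2^{-k}\eta_k .
$$
Conditioning on the states of the children gives $\sigma'_k\le2\sigma_{k+1}+2\beta\sigma'_{k+1}$. Iterating, $\sigma'_k\le C2^{-k}\eta_k$. Finally, condition $P_1$ on all states of level at most $k$. Its singular part has mass at most $2^k\max(\sigma_k,\sigma'_k)\le C\eta_k$, which tends to $0$. So $P_1\ll P_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:locate}}]
Lemma \ref{lem:gauss} holds conditionally on the effects, so we may again use the Gaussian model. Success means that $\Theta(B)\neq0$ for some $B\subseteq\hat A$.

Let $a<1/\kappa$, and run the flagging procedure from the proof of Theorem \ref{thm:boundary}. With probability tending to $1$ it flags a set of level $K-O(\log K)$. The bound \eqref{eq:union}, applied given the effects, shows that with probability at least $1-1/K$ every flagged set contains a nonzero effect. Report the level-$(K-\tau)$ ancestor of a deepest flagged set.

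Now let $a>1/\kappa$. Choose $\theta\in(1,\kappa)$ with $\delta=a-1/\theta>0$. We first show that any rule that names a node $\hat B$ of level $k$ satisfies
\begin{equation}\label{eq:seed}
\Pr(\hat B\text{ is a seed})\le C2^{-\delta k}.
\end{equation}
Condition on the states above level $k$ and on the sources below level $k$. Condition also on the set of nodes that would divide if all level-$k$ seeds were changed to merge, and on their effects. Subtract these effects from the data.

Each level-$k$ node $A$ with a merged parent is still a seed independently with probability $\varepsilon_k$. If it is not a seed, its subtree is now pure noise. If it is, the additional divide nodes form a cluster rooted at $A$. A child $B$ of a node in this cluster joins it with probability $\beta_B$, which is $0$ if $B$ is a source and $(\beta-\varepsilon_B)/(1-\varepsilon_B)$ otherwise. So the conditional likelihood ratio $L^*(A)$ obeys \eqref{eq:rec} with probabilities $\beta_B\le\beta$.

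For a variable $Y$ of mean one, $1+\beta_B(Y-1)$ is smaller than $1+\beta(Y-1)$ in convex order. That order is preserved under products of independent nonnegative variables. By induction, $E_0L^*(A)^\theta\le E_0L^\theta$. With all probabilities conditional, H\"older's inequality gives
$$
\Pr(\hat B=A,\ A\text{ is a seed})=\varepsilon_kE\big[L^*(A)1(\hat B=A)\mid A\text{ is not a seed}\big]\le C\varepsilon_k\Pr(\hat B=A)^{1-1/\theta}.
$$
The sum over $A$ is at most $C\varepsilon_k2^{k/\theta}$, which proves \eqref{eq:seed}.

If $\hat A$ succeeds, then either it contains a seed, or it has an ancestor that is a seed whose cluster reaches level $K-\tau$. The expected number of clusters that start at a level $k\le\eta K$ and reach level $K-\tau$ is at most $\sum_{k\le\eta K}2^k(2\beta)^{K-\tau-k}$. This tends to $0$ for small $\eta>0$. At each level $k>\eta K$, at most $2^\tau$ nodes contain $\hat A$ or are contained in it. By \eqref{eq:seed}, the probability that any of these is a seed is at most $CK2^{\tau-\delta\eta K}\to0$.
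\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:super}}]
Let $\theta_0=\log2/\log(1/\beta)$, and define $\psi_h,r_h$ like $\psi,r$ with $L_h$ in place of $L$. Then
\begin{equation}\label{eq:finite}
\psi_0=1,\qquad\psi_{h+1}=w\psi_h^2+r_{h+1}.
\end{equation}
If $\beta\ge1/\sqrt2$, a hidden cluster would have $\kappa>\theta_0\ge2$, contrary to part 3 of Theorem \ref{thm:kappa}.

Let $1/2<\beta<1/\sqrt2$. For $0<s<1$, replace each $X(A)$ by $sX(A)+\sqrt{1-s^2}Z(A)$, with fresh standard Gaussian noise. This preserves the null and changes $\mu$ to $s\mu$. By Jensen's inequality, $M(\theta)$ and $\psi_h(\theta)$ are nondecreasing in $\mu$ for $\theta\ge1$. They are also continuous in $\mu$.

By \eqref{eq:apriori} and $\kappa>\theta_0$, a hidden cluster has $\sup_h\psi_h(\theta_0)\le2$. Conversely, this bound gives uniform integrability. So the cluster is hidden exactly for $\mu\le\mu_c$, for some $\mu_c$. We have $\mu_c<\infty$ because $\psi_1(\theta_0)\ge M(\theta_0)/2\to\infty$ as $\mu\to\infty$. Part 3 of Theorem \ref{thm:kappa} gives $\mu_c\ge\mu_2$.

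\emph{Part 1.} Take $\mu=\mu_2$. Since $r(2)=1-\beta^2$, we have $\Delta(2)=0$. So $u(2)=1$, $\psi(2)=2(1-\beta^2)$ and $\beta^2E_0L^2=1-\beta^2$. Hence
$$
r_h(3)\le(1-\beta)^3+3\beta(1-\beta)^2+3(1-\beta)(1-\beta^2)=(1-\beta)^2(4+5\beta)=:\bar r .
$$
We have $2\bar r>1$ on $[1/2,1/\sqrt2]$, and \eqref{eq:third} says that $4w(3)\bar r\le1$. By \eqref{eq:finite} and induction, $\psi_h(3)\le2\bar r$ for all $h$. Therefore $\kappa\ge3$ and $u(3)\le1$. As $u$ is strictly convex and $u(2)=1$, it follows that
$$
u(\theta)>1\qquad\text{for }1\le\theta<2,\text{ at }\mu=\mu_2 .
$$
Suppose the cluster were hidden at some $\mu>\mu_2$. By Theorem \ref{thm:kappa}, its exponent would lie in $(1,2)$ and would satisfy $u(\kappa)=1$. Since $u$ is nondecreasing in $\mu$ while the cluster is hidden, this contradicts the last display. So $\mu_c=\mu_2$.

As $\beta\uparrow1/\sqrt2$ we have $\mu_2\to0$ and $M(3)\to1$. The left side of \eqref{eq:third} then tends to $\sqrt2-1/2<1$.

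\emph{Part 2.} At $\beta=1/2$ and $\mu=\mu_2$ we have $u(1)=u(2)=1$. By strict convexity $u(3/2)<1$, and so $\Delta(3/2)>0$. From here on, evaluate all functions at $\theta=3/2$. Since $L_h\to L$ in $L^2$, some $h$ satisfies
$$
2w\psi_h<1,\qquad4wr_h<1 .
$$
With this $h$ fixed, both inequalities persist for all $(\beta,\mu)$ in a neighbourhood of that point.

The function $x\mapsto(1-\beta+\beta x)^{3/2}-(\beta x)^{3/2}$ is concave, so $r_i\le r_h$ for $i\ge h$. By \eqref{eq:finite} and induction, $\psi_i\le1/(2w)$ for all $i\ge h$. The cluster is therefore hidden throughout the neighbourhood. Since $\mu_2$ is continuous in $\beta$, we get $\mu_c>\mu_2$ for $\beta$ near $1/2$.
\end{proof}

\end{document}
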